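# The inverse spin glass with finitely many moments is universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castellana and Bialek proposed describing a large system of binary variables by maximizing its entropy with only a few moments of the distribution of pairwise correlations held fixed. For two moments they found an explicit solution with two blocks of spins. We ask how far such solutions can be extended in the thermodynamic limit, with correlations of order one. With three moments, no finite formula in algebraic, exponential and logarithmic functions describes even the allowed region of moments. With a fixed but large number of moments, *every* upper semicontinuous function from a cube to $[0,1]$ is, up to a fixed shift and scale, exactly the maximum entropy per spin on a flat slice of moment space. Every compact subset of the cube is a slice of the allowed region, and it is undecidable whether given rational moments are allowed. These slices lie on the boundary of the allowed region, and continuous profiles are approached uniformly from its interior.

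---

The maximum entropy method turns measured averages into a statistical mechanics model [1]. When the averages are all the pairwise correlations in a network of neurons, the model is an Ising system with one coupling for each pair [2], and solving it is hard. Experience with synthetic networks suggests that much of the behavior depends only on the histogram of the correlations [3]. Castellana and Bialek [4] therefore constrained just the moments of this histogram,

$$C_n(P)=\frac{2}{N(N-1)}\sum_{i<j}\langle\sigma_i\sigma_j\rangle^n,\qquad n=1,\dots,R,$$

where $P$ is a distribution on $\{\pm1\}^N$. They treated $R=2$ and $R=3$ with two and three blocks of spins, and conjectured that more moments call for more blocks. In this picture finitely many moments give finitely many order parameters, and hence mean-field singularities. Here we show that a fixed number of moments is enough to remove every such regularity.

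For $c\in\mathbb R^R$, define the maximum entropy per spin

$$s_R(c)=\sup\Big\{\limsup S[P_N]/N\ :\ C_n(P_N)\to c_n\ \text{ for } n\le R\Big\}.\tag{1}$$

The supremum is over sequences of systems whose sizes $N$ tend to infinity, and it equals $-\infty$ if there are none. The *allowed region* is $\mathcal A_R=\{s_R>-\infty\}$. A diagonal argument shows that $s_R$ is upper semicontinuous. The entropy of a single spin with magnetization $m$ is

$$H(m)=\ln2-\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}.\tag{2}$$

We start with few moments. By a *finite formula* we mean a definition built from real constants, $+$, $\times$, $<$ and $\exp$, with finitely many quantifiers over real variables. This covers any expression in $\ln$ and $\tanh$ that is extremized over finitely many order parameters and block sizes.

**Proposition 1.** *The region $\mathcal A_2$ is $0\le c_1\le\sqrt{c_2}\le1$. On it $s_2(c)=H(c_2^{1/4})$, and two blocks attain this value. For $R\ge3$, no finite formula defines $\mathcal A_R$.*

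The obstruction at three moments is elementary: one curve in moment space meets $\mathcal A_3$ in an infinite discrete set. One might still hope for an algorithm, or for a classification of the possible singularities. Our main result rules out both for large $R$.

**Theorem.** *For each $d\ge1$ there are constants $R_0$, $s_0$ and $\kappa>0$ such that, for every $R\ge R_0$, there is an injective affine map $c:\mathbb R^d\times\mathbb R\to\mathbb R^R$ with rational coefficients and the following property. For every upper semicontinuous $f:[0,1]^d\to[0,1]\cup\{-\infty\}$ there is $u\in[0,1]$ such that*

$$s_R\big(c(t,u)\big)=s_0+\kappa f(t)\qquad\text{for all }t\in[0,1]^d.\tag{3}$$

*Suppose that a program lists rational open balls whose union misses exactly the subset $\{(t,y):0\le y\le f(t)\}$ of $[0,1]^{d+1}$. Then $u$ can be taken rational, and can be computed from the program.*

The number of moments does not depend on $f$, and neither do $s_0$ and $\kappa$. Since $s_R$ is itself upper semicontinuous, the regularity assumption on $f$ cannot be weakened. With $d=1$, the maximum entropy can have a cusp $|t-\frac12|^\alpha$ with any $\alpha>0$, can jump, or can be continuous and nowhere differentiable.

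**Corollary.** *In the setting of the Theorem:*

*(a) Every compact subset of $[0,1]^d$ equals $\{t\in[0,1]^d: c(t,u)\in\mathcal A_R\}$ for some $u$.*

*(b) No algorithm decides whether a rational vector belongs to $\mathcal A_R$. No algorithm computes $s_R$ to within $\kappa/3$ at rational points, even when the point is promised to be allowed.*

*(c) No sequence of systems with a bounded number of blocks has limiting moments $c(t,u)$.*

*(d) If $f:[0,1]^d\to[0,1]$ is continuous, there are affine slices through the interior of $\mathcal A_R$ on which $s_R$ converges uniformly to $s_0+\kappa f$.*

Here a system has $k$ blocks if its spins fall into $k$ groups such that $\langle\sigma_i\sigma_j\rangle$, for $i\neq j$, depends only on the groups of $i$ and $j$.

The closest precedents that we know concern dense graphs. Linear inequalities between subgraph densities are undecidable [5], and finitely many densities can force a graph limit to contain any prescribed structure [6]. From Ref. [6] we borrow the idea of storing infinitely much information in one real parameter. Related phenomena are known for the pressure of continuous potentials [7], for quantum lattice models [8], and for cones of Shannon entropies [9]. These constructions use observables that see larger configurations, or variables that carry labels. We have only one histogram of unlabeled pairs, which is very weak information. For example, every finitely supported law on $[0,\infty)$ with an atom at zero is the law of the distance between two random leaves of a finite tree [10]. In that setting a finite histogram cannot force anything infinite.

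The proof has three steps, given in full in the Supplemental Material.

First, negative correlations make the histogram rigid. It forces one third of the spins into a single frozen block, and the correlation with this block labels all the other spins. Small splittings of the histogram's peaks then force each remaining block to behave as a "word," whose correlation with another block records the symbols that they share.

Second, identities between the weights of words force the block sizes to be proportional to $(4/5)^{p_1}(3/5)^{p_2}$, with $(p_1,p_2)\in\mathbb N^2$. A block's size thus gives its position on a grid. On this grid we write the history of a Turing machine, as in tiling problems [11]. The histogram must check the computation without otherwise depending on it. We arrange this by including all cyclic shifts of each letter, a device taken from zero-knowledge proofs [12].

Third, the computation must affect the entropy. The relevant entries of the histogram are quadratic in the block sizes, while the entropy is linear in them. Since $(4/5)^2+(3/5)^2=1$, replacing a grid site by its two successors changes the entropy and leaves the histogram alone. The machine permits exactly the replacements that encode a number $y\le f(t)$, and maximizing the entropy selects $y=f(t)$.

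*Discussion* – The two-block solution of Ref. [4] is exact when correlations are of order one, but for large $R$ it has no counterpart valid on the whole allowed region. The limits of this conclusion should be kept in view. The value of $R_0$ is large, $\kappa$ is small, and we have optimized neither. The exact identity (3) holds on the boundary of $\mathcal A_R$, where the histogram has finitely many sharp peaks. We make no claim that the moments of a real network lie near these slices, or that interior points need infinitely many blocks. Our singularities are those of the entropy as a function of the moments, and we do not compute finite-size exponents at the onset of order. The smallest $R$ for which the allowed region is undecidable remains open.

---

# Supplemental Material

## THE THERMODYNAMIC LIMIT

We first replace a large spin system by a measure on vectors. The representation is of Dovbysh–Sudakov type [13], and the entropy bound uses the conditioning idea of mean-field theory [14]. For a probability measure $\rho$ on the unit ball of $\ell^2$, its *histogram* is the law of $v\cdot v'$ under $\rho\otimes\rho$.

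**Lemma S1.** *Suppose that $C_n(P_N)\to c_n$ for $n\le R$ and $S[P_N]/N\to s$. Then there is a $\rho$ whose histogram has moments $c_1,\dots,c_R$, with*

$$s\le\int H(|v|)\,d\rho(v).$$

*Proof.* Let the matrix $\langle\sigma_i\sigma_j\rangle$ have eigenvalues $N\Lambda_1\ge N\Lambda_2\ge\cdots$ and orthonormal eigenvectors $b_k$. Since $\sum\Lambda_k=1$, we have $\Lambda_k\le1/k$. Put $\xi_k=b_k\cdot\sigma/\sqrt{N\Lambda_k}$, or $\xi_k=0$ if $\Lambda_k=0$. The nonzero $\xi_k$ are orthonormal random variables, and the vectors $v_i=(\langle\sigma_i\xi_k\rangle)_k$ satisfy $v_i\cdot v_j=\langle\sigma_i\sigma_j\rangle$.

The unit ball is compact for coordinatewise convergence. So along a subsequence the empirical measure of the $v_i$ converges to some $\rho$. Write $v^{K}$ for the first $K$ coordinates of $v$. Then

$$N^{-2}\sum_{i,j}(v_i\cdot v_j-v_i^K\cdot v_j^K)^2=\sum_{k>K}\Lambda_k^2\le1/K.$$

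Letting $N\to\infty$ and then $K\to\infty$ gives the moments.

Let $Y$ be the vector $\xi^K$ with its coordinates rounded to the nearest multiple of $\delta$. These coordinates have bounded variance, so the entropy of $Y$ is bounded independently of $N$. Put $m_i=E[\sigma_i\mid Y]$. For a unit vector $a\in\mathbb R^K$,

$$a\cdot v_i^K\le\langle m_i\,a\cdot Y\rangle+\tfrac12\delta\sqrt K\le\langle m_i^2\rangle^{1/2}+\delta\sqrt K.$$

By Eq. (2), $H$ is a decreasing concave function of $m^2$. Hence

$$S[P_N]\le O(1)+\sum_i\langle H(m_i)\rangle\le O(1)+\sum_iH\big((|v_i^K|-\delta\sqrt K)_+\big).$$

Divide by $N$ and let $N\to\infty$, $\delta\to0$ and $K\to\infty$, in that order. ∎

Suppose that the histogram is supported on a finite set $T$. By continuity, $v\cdot v'\in T$ for all $v,v'$ in the norm support of $\rho$, including $v=v'$. Distinct points of the support are then uniformly separated. The support is therefore a countable set of atoms.

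## FEW MOMENTS

### Two moment case

In Lemma S1 we have $c_1=|\int v\,d\rho|^2\ge0$ and $c_1^2\le c_2\le(\int|v|^2d\rho)^2\le1$. Concavity gives $s_2\le H(c_2^{1/4})$.

Conversely, take independent spins, a fraction $x$ with magnetization $c_2^{1/4}$ and the rest with the opposite magnetization. They attain this entropy, and $c_1=(2x-1)^2\sqrt{c_2}$ covers the stated range.

### Three moment case

For $0<\alpha\le\frac12$, put $b=-\alpha/(1-\alpha)$. Consider the first three moments of $\alpha\delta_1+(1-\alpha)\delta_b$, whose mean is zero.

Suppose that they are allowed. The cubic $(1-x)(x-b)^2$ is nonnegative on $[-1,1]$ and has mean zero, so the histogram of $\rho$ is supported on $\{1,b\}$. The atoms of $\rho$ are then unit vectors with mutual products $b$. Taking the product of $\int v\,d\rho=0$ with an atom of mass $x$ gives $x+(1-x)b=0$, so $x=\alpha$. Thus $1/\alpha$ is an integer.

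Conversely, let $1/\alpha$ be an even integer. Take $1/\alpha$ equal blocks of perfectly aligned spins, with the block signs drawn uniformly subject to having sum zero. This realizes the moments.

The allowed values of $\alpha$ therefore form an infinite discrete set. By Wilkie's theorem [15], a subset of $\mathbb R$ defined by a finite formula is a finite union of points and intervals. Since $\mathcal A_3$ is a projection of $\mathcal A_R$ for $R\ge3$, Proposition 1 follows. ∎

## MANY MOMENTS

### Systems of words

Fix $q$ *sorts*, each with countably many symbols. A *word* $w$ is a possibly empty set of symbols, with at most one of each sort. Its *support* is the set of sorts that occur in it. The *pattern* of two words is the support of their intersection.

A *system* is a list $\mu_1,\dots,\mu_K$ of nonzero finite measures on words, called its *types*. For a set $I$ of sorts, define the marginal $\mu^I$ on words $w$ of support $I$ by $\mu^I(w)=\sum_{w'\supseteq w}\mu(w')$. The *table* of the system is

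$$O_{\tau\tau'}(I)=\langle\mu_\tau^I,\mu_{\tau'}^I\rangle=\sum_w\mu_\tau^I(w)\,\mu_{\tau'}^I(w).$$

This is the mass, under $\mu_\tau\otimes\mu_{\tau'}$, of the pairs whose pattern contains $I$. Inclusion–exclusion gives the mass $\hat O_{\tau\tau'}(I)$ of the pairs whose pattern equals $I$. The entries with $I=\emptyset$ determine the total masses $\omega_\tau$ of the types.

A system is *marked* if for each sort $i$ it has a *marker* type $V_i$, equal to the sum of $\mu_\tau^{\{i\}}$ over all nonmarker types. A real array $O$, symmetric in $\tau,\tau'$, is *admissible* if it agrees with the table of some marked system in all entries that have $|I|\le1$ or involve a marker. We define $\hat O$ for such an array by the same inclusion–exclusion formula.

Rescale so that $\sum_\tau\omega_\tau=2/3$. Choose rationals $0.901\ge r_1>\dots>r_K\ge0.9$ whose products $r_\tau r_{\tau'}$, $\tau\le\tau'$, are distinct. For a small rational $\eta>0$, put $g_I=\prod_{i\in I}(1+10^{-i}\eta)$, and define the signed measure

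$$\nu_O=\frac19\,\delta_1+\frac23\sum_\tau\omega_\tau\,\delta_{-r_\tau}+\sum_{\tau,\tau',I}\hat O_{\tau\tau'}(I)\,\delta_{r_\tau r_{\tau'}g_I^2}.\tag{S1}$$

It has total mass one. Let $T$ be the set of all locations listed in Eq. (S1). For small $\eta$ they are distinct, apart from the symmetry $\tau\leftrightarrow\tau'$, and those in the last sum lie in $[0.81,0.812]$.

**Lemma S2.** *Let $\eta$ be sufficiently small, depending only on $q$ and the $r_\tau$, and let $R\ge2|T|$. If $O$ is admissible and $c$ consists of the first $R$ moments of $\nu_O$, then $s_R(c)$ is the supremum of*

$$\mathcal E(\mu)=\sum_\tau\sum_w\mu_\tau(w)\,H\big(r_\tau\,g_{\mathrm{supp}\,w}\big)$$

*over systems $\mu$ with table $O$. The supremum is $-\infty$ if there are none.*

*Proof of the lower bound.* Given $\mu$, attach to each symbol $a$ of sort $i$ an independent sign $\epsilon_a$ with mean $1/g_{\{i\}}$. For each $\tau$ and $w$ take $\lfloor N\mu_\tau(w)\rfloor$ spins. Conditionally on the signs, let these spins be independent with magnetization

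$$-r_\tau\,g_{\mathrm{supp}\,w}\prod_{a\in w}\epsilon_a .$$

Freeze the remaining $N/3+o(N)$ spins at $+1$.

A spin of type $\tau$ has correlation $-r_\tau$ with a frozen spin. Two spins whose words have pattern $I$ have correlation $r_\tau r_{\tau'}g_I^2$. So the histogram of correlations converges to $\nu_O$. The entropy is at least the entropy conditional on the signs, which is $N\mathcal E(\mu)+o(N)$.

*Proof of the upper bound.* Take $\rho$ from Lemma S1. The polynomial $\prod_{x_0\in T}(x-x_0)^2$ has degree at most $R$, so it has mean zero under the histogram of $\rho$. This histogram is therefore supported on $T$, and polynomial interpolation shows that it equals $\nu_O$. In particular $\rho$ is atomic. We construct a system with table $O$ and $\mathcal E=\int H(|v|)d\rho$.

*Step 1: a frozen block.* Three vectors in the unit ball cannot have all their mutual products below $-1/2$. The same is true after changing their signs. Every element of $T$ has modulus at least $0.81$, so the three products among any three atoms include an even number of negative ones.

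The atoms therefore split into two classes, with positive products within a class and negative products between the classes. The negative part of $T$ has mass $4/9$, so the classes have masses $1/3$ and $2/3$.

Let $\bar v=\int v\,d\rho$. From Eq. (S1),

$$|\bar v|^2=c_1\le\tfrac19(1-4\times0.9+4\times0.812)=0.072.$$

Any $v$ in the lighter class has $v\cdot\bar v\le\frac13-\frac23\times0.9=-0.8/3$. For $v,v'$ in this class, the Cauchy–Schwarz inequality gives

$$|v+v'|^2\ge(1.6/3)^2/0.072>3.9 .$$

Hence $v\cdot v'>0.95$, which forces $v\cdot v'=1$. The lighter class is thus a single unit vector $v_0$, and it uses up all the mass of the histogram at $1$.

*Step 2: types.* Every other atom can be written $v=-r_\tau v_0+\phi_v$ with $\phi_v\perp v_0$. We call $\tau$ its type. By Eq. (S1), the atoms of type $\tau$ have total mass $\omega_\tau$.

Put $\varepsilon=g_{\{1,\dots,q\}}^2-1$, and call $[r_\tau r_{\tau'},\,r_\tau r_{\tau'}+\varepsilon]$ the window of $\{\tau,\tau'\}$. Take $\eta$ so small that distinct products $r_\tau r_{\tau'}$ differ by more than $2\sqrt\varepsilon$. We claim that $|\phi_v|^2\le\varepsilon$ for all atoms $v\ne v_0$, and argue by induction on the type.

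Suppose that this holds for all types below $\tau$. Let $v$ have type $\sigma<\tau$, and let $v'$ have any type $\sigma'$. Then $|v\cdot v'-r_\sigma r_{\sigma'}|\le\sqrt\varepsilon$, so $v\cdot v'$ lies in the window of $\{\sigma,\sigma'\}$. These pairs use up the entire mass of that window.

Now let $v$ have type $\tau$. The pair $(v,v)$ has positive mass, so it must fall in a window with both indices at least $\tau$. Thus $|v|^2\le r_\tau^2+\varepsilon$, which proves the claim.

It follows that every pair of atoms other than $v_0$ lies in the window of its own types. So

$$v\cdot v'=r_\tau r_{\tau'}\,g^2_{\pi(v,v')}$$

for a unique set of sorts $\pi(v,v')$. The pairs of types $\tau,\tau'$ with $\pi=I$ have mass $\hat O_{\tau\tau'}(I)$. In particular, if $v$ has marker type $V_j$, then $\pi(v,v')\subseteq\{j\}$ for all $v'$.

*Step 3: symbols.* Put $\psi_v=\phi_v/(r_\tau\sqrt{2\eta})$. Then

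$$\psi_v\cdot\psi_{v'}=\sum_{i\in\pi(v,v')}10^{-i}+O(\eta),$$

where here and below the implied constants depend only on $q$. Write $v\sim_iv'$ if $i\in\pi(v,v')$. We show by induction on $i$ that this symmetric relation is transitive, and that each of its classes contains an atom of type $V_i$. Atoms with $v\not\sim_i v$ then belong to no class.

Assume both statements for all $j<i$. For each such $j$ with $v\sim_jv$, choose an atom $a_j(v)$ of type $V_j$ in the class of $v$. Let $\chi_v=\psi_v-\sum_j\psi_{a_j(v)}$, summed over these $j$. Expanding the product gives

$$\chi_v\cdot\chi_{v'}=\sum_{j\in\pi(v,v'),\ j\ge i}10^{-j}+O(\eta).$$

If $v\sim_iv'\sim_iv''$ but $v\not\sim_iv''$, then

$$10^i\,|\chi_v-\chi_{v'}+\chi_{v''}|^2\le\tfrac{10}3-4+\tfrac29+O(\eta)<0,$$

which is impossible. This proves transitivity.

For a class $\Gamma$ of $\sim_i$, let $D_\Gamma$ be its mass in type $V_i$ minus its mass in the nonmarker types. Then $\sum_\Gamma D_\Gamma^2$ is a signed sum of entries $O_{\tau\tau'}(\{i\})$. In a marked system the same sum is $\|V_i-\sum_{\tau\ \rm nonmarker}\mu_\tau^{\{i\}}\|^2=0$. By admissibility, every $D_\Gamma$ vanishes. The class $\Gamma$ has positive mass and contains no atom of another marker type. So it contains an atom of type $V_i$, which completes the induction.

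Take the classes of $\sim_i$ as the symbols of sort $i$. Assign to each atom $v\neq v_0$ the word $w$ made of the classes that contain it. Two such words have pattern $\pi(v,v')$, so the images of the types form a system with table $O$. Finally $|v|=r_\tau g_{\mathrm{supp}\,w}$ and $H(|v_0|)=0$, so $\mathcal E=\int H(|v|)d\rho$. ∎

### A machine on a grid

Put $\lambda=16/25$. The *value* of a bit sequence $b_0,b_1,\dots$ is $(1-\lambda)\sum_k\lambda^kb_k$. Since $\lambda\ge\frac12$, every number in $[0,1]$ is a value. Since $\lambda^2<\frac12$, a sequence that vanishes at odd indices is determined by its value.

Consider a Turing machine with cells $0,1,2,\dots$, a work track, and $d+2$ read-only binary tracks. The first $d+1$ tracks have values $t_1,\dots,t_d,u$. The bits $y_k$ in cells $2k+1$ of the last track have value $y$. The machine runs two tasks in parallel:

* It halts if it finds a $1$ in an odd cell of the $u$ track.
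* It reads the even cells of that track as $j$ ones, a zero, and an infinite oracle. It runs the $j$th program with this oracle and interprets the output as a list of rational open balls. It halts as soon as finitely many digits certify that $(t,y)$ lies in a listed ball.

Any list of balls can be supplied by an oracle. Hence for every closed $F\subseteq[0,1]^{d+1}$ there is a $u$ such that

$$F=\{(t,y):\ \text{the machine runs forever on some tape with values }t,u,y\}.\tag{S2}$$

If the list is produced by a program, we use the zero oracle. Then $u$ is rational and computable from the program.

We encode the runs by the standard space-time diagram [11]. Divide $\mathbb N^2$ into four *zones*: the origin $Q_0$, the rest of the bottom row $Q_1$, the rest of the left column $Q_2$, and the bulk $Q_3$. Let $e_1,e_2$ be the unit vectors.

The letter $\theta_0(p)$ at $p=(p_1,p_2)$ records cells $p_1-1,p_1,p_1+1$ at time $p_2$, including the head and its state. A boundary symbol stands for cell $-1$. The letter also records $p_1\bmod2$ and $\min(p_2,3)$. We omit letters that contain the halting state, and identify the alphabet with $\{0,\dots,M-1\}$.

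Horizontal neighbors must agree on their common cells, and vertical neighbors must obey the transition rule. Both must have consistent counters. A set $\Sigma_Q$ of permitted letters in each zone $Q$ imposes the initial and boundary conditions. Arrays that obey these rules correspond exactly to tapes on which the machine runs forever.

Next we add layers $\theta_1,\dots,\theta_h$, where $h=d+3$. Each $\theta_l(p)$ is a function of $\theta_0(p)$:

* The layer $\theta_1$ is a copy of $\theta_0$.
* The *input layers* $\theta_2,\dots,\theta_{d+2}$ hold the bits of the first $d+1$ tracks in cell $p_1$.
* The layer $\theta_h$ is the indicator of a set $B\subset Q_3$. For each $k\geq 0$, put $p^{(k)}=(2k+1,1)$. The set $B$ contains $p^{(k)}$ if $y_k=0$, and contains $p^{(k)}+e_1$ and $p^{(k)}+e_2$ if $y_k=1$. It has no other points.

All the rules now have the form

$$\theta_0(p)\in\Sigma_Q\ \ (p\in Q),\qquad\big(\theta_0(p),\theta_l(p+e)\big)\in\mathcal R_{l,e}\ \ \big((l,e)\in\mathcal C\big).\tag{S3}$$

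Here $\mathcal R_{l,e}\subseteq\{0,\dots,M-1\}^2$, and $\mathcal C$ consists of $(1,e_1)$, $(1,e_2)$ and $(l,0)$ for $1\le l\le h$. We call solutions of Eq. (S3) *legal*.

Give site $p$ the weight $x_p=(4/5)^{p_1}(3/5)^{p_2}$. These weights are all distinct, and $x_{p+e}=x_px_e$. For a legal array,

$$\sum_{p\in B}x_p^2=\sum_kx_{p^{(k)}}^2,\qquad\sum_{p\in B}x_p=\frac43\Big(1+\frac25\,y\Big).\tag{S4}$$

The first sum is the same for all legal arrays. For an input layer,

$$\sum_{p\in Q_0\cup Q_1}x_p^2\,\theta_l(p)=\frac{\text{value of its track}}{1-\lambda}.\tag{S5}$$

### Hiding the computation

We attach a marked system to each legal array. The sorts are $*$, together with $l$ and $l'$ for $0\le l\le h$. The symbols of sort $i$ are the triples $(i,p,a)$ with $p\in\mathbb N^2$ and $a\in\mathbb Z_{M^2}$. We write $[\,\cdots]$ for unit mass on the word with the listed symbols.

For $e\in\{0,e_1,e_2\}$ and nonempty $D$ such that $D$ and $D+e$ are unions of zones, define

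$$U(i,a;D)=\sum_{p\in D}x_p\,[(i,p,a)],$$

$$L(i,a;j,b;D,e)=\sum_{p\in D}x_p\,[(i,p,a),(j,p+e,b)].$$

We call the measures $L$ *links*. The following types do not depend on the array:

1. All $U(i,a;Q)$ with $Q$ a zone.
2. All links with $i=*$ and $j\ne*$.
3. The *tests*, which are the links
   * $L(0,0;0',a;Q,0)$ for each zone $Q$ and $a\notin\Sigma_Q$;
   * $L(l,0;l',a;\mathbb N^2,0)$ for $l\ge1$ and $a$ not a multiple of $M$;
   * $L(0,0;l,a;\mathbb N^2,e)$ for $(l,e)\in\mathcal C$ and $a\ne0$;
   * $L(0',a;l',Mb;\mathbb N^2,e)$ for $(l,e)\in\mathcal C$ and $(a,b)\in\{0,\dots,M-1\}^2\setminus\mathcal R_{l,e}$.
4. A *reader* $L(l,0;l',M;Q_0\cup Q_1,0)$ for each input layer $l$.
5. The link $L_{\rm out}=L(h,0;h',M;\mathbb N^2,0)$.

The array enters through one type for each $(l,e)\in\mathcal C$,

$$G_{l,e}=\sum_{p}\sum_{k\in\mathbb Z_{M^2}}x_p\,\Big[(0,p,k),\ \big(0',p,k+\theta_0(p)\big),\ (l,p+e,k),\ \big(l',p+e,k+M\theta_l(p+e)\big)\Big],$$

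and through two further types $Y_0$ and $Y_1$. The type $Y_1$ is the part of $L_{\rm out}$ with $p\in B$, and $Y_0$ is the rest. To each of these two we add enough mass on the empty word to make its total mass $\sum_px_p$.

Finally we add the markers. We list $Y_0$ before $Y_1$, so that $r_{Y_0}>r_{Y_1}$. The common rescaling that makes the total mass $2/3$ is suppressed below. As abbreviations, put

$$Z_0=G_{1,0}^{\{0,0'\}},\qquad Z_l=G_{l,0}^{\{l,l'\}}\quad(l\ge1).$$

Every type is *plain*, meaning that its nonempty words have a common support and are pairwise disjoint.

**Lemma S3.** *The table of this system is an injective affine function $O(t,u)$ of the track values $t,u$, with rational coefficients. The only entries that vary are the products of $Z_l$ with its reader, for the input layers $l$.*

*Proof.* Consider first $|I|\le1$. Because of the sum over $k$, the one-sort marginals of $G_{l,e}$ are

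$$\sum_aU(i,a;\mathbb N^2)\quad(i=0,0'),\qquad x_e^{-1}\sum_aU(i,a;\mathbb N^2+e)\quad(i=l,l').$$

The one-sort marginals of the links and of $Y_0+Y_1$, and hence the markers, are also fixed combinations of the $U$'s. All total masses are fixed. The remaining entries involve $Y_0$ or $Y_1$, and they depend on $B\subset Q_3$ only through $\sum_Bx_p^2$. This sum is constant by Eq. (S4).

Now let $|I|\ge2$. Products of two links are constant, and two cases remain.

Suppose that $I=\{l,l'\}$. Each nonzero marginal of a type $G$ is either $Z_l$, or a fixed multiple of its restriction to the sites $\mathbb N^2+e$. The mutual products of these marginals are constant. Their products with tests vanish by legality. The product of $Z_l$ with a reader is given by Eq. (S5). All products among $Z_h,L_{\rm out},Y_0,Y_1$ are determined by $\sum_Bx_p^2$, and $Y_0,Y_1$ are orthogonal to the tests.

Suppose that $I$ meets both $\{0,0'\}$ and $\{l,l'\}$, with $l\geq1$. Only the $G_{l,e}$ and their tests contribute. Different $e$ give orthogonal marginals, and the norm of $G_{l,e}^I$ is constant. The type $G_{l,e}$ is clearly orthogonal to tests of the third kind. It could share a word with a test of the fourth kind only if

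$$M\theta_l(p+e)-\theta_0(p)\equiv Mb-a\pmod{M^2}.$$

This forces $(a,b)=(\theta_0(p),\theta_l(p+e))$, which legality excludes.

All the constants are sums of geometric series with rational terms. ∎

Legal arrays exist, since the program may list no balls. The affine formula therefore defines an admissible array $O(t,u)$ for all real $t,u$, whether or not a legal array has these values.

### Recovering the computation

**Lemma S4.** *There are constants $s_0$ and $\kappa>0$ with the following property. Every system $\mu$ with table $O(t,u)$ determines a legal array with track values $t,u$, and $\mathcal E(\mu)=s_0+\kappa y$, where $y$ is the last track value of that array. The same formula holds for the system attached to any legal array.*

*Proof.* We keep the same names for the types of $\mu$. Three kinds of facts carry over to $\mu$ from the systems built above.

* Orthogonality of two marginals is the vanishing of an entry of the table.
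* A linear identity among marginals is the vanishing of a squared norm, which is a combination of entries.
* Plainness says that pairs within a type have only two possible patterns, the empty set and one fixed support.

Each such fact used below involves only constant entries of the table.

*The grid.* For a fixed sort $i$, the one-sort marginals of the types $U(i,a;Q)$ have disjoint supports. Let $W(i,a;D)$ be the multiset of nonzero weights in the sum of these marginals over the zones $Q\subseteq D$.

A link is plain, so its two one-sort marginals have the same multiset of weights. The links in item 2 therefore give

$$W(j,b;D+e)=x_e\,W(*,a;D).$$

Taking $e=0$ shows that $W(i,a;Q_k)$ depends only on $k$. Call it $W_k$. The entries of $W_0$ have sum at most one, and their squares have sum one. So $W_0=\{1\}$. The other links give

$$W_1=\tfrac45\,(W_0\uplus W_1),\qquad W_2=\tfrac35\,(W_0\uplus W_2),\qquad W_3=\tfrac45\,(W_2\uplus W_3).$$

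All weights are bounded, so iterating these relations yields $W_k=\{x_p:p\in Q_k\}$. We can therefore rename the symbols so that every $U(i,a;Q)$ is exactly the measure defined earlier.

The linear identities now fix the one-sort marginals of all links, of all $G_{l,e}$, and of all markers. Comparing these with the total masses shows that none of these types charges the empty word.

In a plain type, the weight of a word equals the marginal weight of each of its symbols. Since the $x_p$ are distinct, this weight determines the sites of all the symbols. Hence every link is exactly as defined earlier. Likewise, each word of $G_{l,e}$ has weight $x_p$ for some $p$, with its four symbols at sites $p,p,p+e,p+e$. Each symbol $(0,p,k)$ occurs in exactly one of these words.

*The letters.* For $0\le l\le h$, let $z_l(p)$ be the unique element of $\mathbb Z_{M^2}$ such that $Z_l$ charges the word $\{(l,p,0),(l',p,z_l(p))\}$. Orthogonality to tests of the first two kinds gives

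$$z_0(p)=\theta_0(p)\in\Sigma_Q\quad(p\in Q),\qquad z_l(p)=M\theta_l(p)\quad(l\ge1),$$

for some $\theta_l(p)\in\{0,\dots,M-1\}$.

Fix $(l,e)\in\mathcal C$. The table gives

$$G_{l,e}^{\{0,0'\}}=Z_0,\qquad\big\langle G_{l,e}^{\{l,l'\}},Z_l\big\rangle=M^2\sum_px_px_{p+e}.$$

The second equality is possible only if the $\{l,l'\}$ part of every word of $G_{l,e}$ is charged by $Z_l$.

Consider the word of $G_{l,e}$ that contains $(0,p,0)$. By tests of the third kind, it also contains $(l,p+e,0)$. It must then contain $(0',p,\theta_0(p))$ and $(l',p+e,M\theta_l(p+e))$. Tests of the fourth kind give $(\theta_0(p),\theta_l(p+e))\in\mathcal R_{l,e}$. So the array is legal. By the readers and Eq. (S5), its track values are $t$ and $u$.

*The entropy.* On the sorts $\{h,h'\}$, the marginals of $Y_0$ and $Y_1$ are orthogonal and add up to $L_{\rm out}$. So the nonempty part of $Y_1$ is the restriction of $L_{\rm out}$ to some set of sites $B'$. Orthogonality of $Y_0$ and $Z_h$ gives $B\subseteq B'$. On the same sorts we have $\langle Y_1,Z_h\rangle=\langle Y_1,Y_1\rangle$, that is, $\sum_Bx_p^2=\sum_{B'}x_p^2$. Hence $B'=B$.

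Every type other than $Y_0$ and $Y_1$ has fixed mass and fixed support, so it contributes a constant to $\mathcal E$. Put

$$\gamma_b=H(r_{Y_b})-H\big(r_{Y_b}\,g_{\{h,h'\}}\big),\qquad b=0,1.$$

By Eq. (2), this expression increases strictly with $r_{Y_b}$, so $\gamma_0>\gamma_1$. Let $\zeta>0$ be the rescaling factor. Then

$$\mathcal E(\mu)=\text{const}-\zeta\gamma_0\sum_{p\notin B}x_p-\zeta\gamma_1\sum_{p\in B}x_p .$$

By Eq. (S4) this equals $s_0+\kappa y$, with $\kappa=\frac8{15}\zeta(\gamma_0-\gamma_1)>0$. The same calculation applies to the system attached to a legal array. ∎

### Proof of the Theorem and the Corollary

Take $R_0=2|T|$, and let $c(t,u)$ be the first $R$ moments of $\nu_{O(t,u)}$. This map is affine and rational by Lemma S3. It is injective because these moments determine a signed measure on $T$, and hence the table.

Given $f$, the set $F=\{(t,y):0\le y\le f(t)\}$ is closed. Choose $u$ as in Eq. (S2). Lemmas S2–S4 give

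$$s_R\big(c(t,u)\big)=s_0+\kappa\sup\{y:(t,y)\in F\}=s_0+\kappa f(t).$$

The statement about rational $u$ was established after Eq. (S2). This proves the Theorem.

For part (a) of the Corollary, take $f=0$ on the compact set and $f=-\infty$ elsewhere.

For part (b), take any Turing machine. Write a program that lists nothing unless this machine halts, and then lists a ball covering the cube. The rational vector $c(0,u)$ is allowed exactly when the machine does not halt. Alternatively, let the program list, after halting, balls that cover exactly the part $y>0$ of the cube. Then $c(0,u)$ is always allowed. Its entropy is $s_0$ if the machine halts and $s_0+\kappa$ otherwise.

For part (c), suppose that the number of blocks is bounded. Pass to a subsequence along which the block fractions and correlations converge, and discard blocks of vanishing fraction. The limiting correlations form a positive semidefinite matrix, being limits of second moments of block magnetizations. This gives a $\rho$ with finitely many atoms and moments $c(t,u)$. The proof of Lemma S2 turns it into a system with finitely many words and table $O(t,u)$. But the proof of Lemma S4 shows that every such system has infinitely many words.

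For part (d), take independent spins whose magnetizations are distributed as a variable $\xi\in[0,1]$. Their moments are $c_n=(E\xi^n)^2$, and these vectors fill a set with nonempty interior. Let $c'$ be an interior point of this set.

Join a system with moments $c(t,u)$ to an independent system with moments $c'$, in proportions $1-\delta$ and $\delta$. Symmetrize each system under a global spin flip. This preserves its correlations, does not lower its entropy, and makes the cross correlations vanish. The resulting moments are

$$c_\delta(t)=(1-\delta)^2c(t,u)+\delta^2c'.$$

Varying $c'$ shows that $c_\delta(t)$ lies in the interior of $\mathcal A_R$. The construction also gives $s_R(c_\delta(t))\ge(1-\delta)\,s_R(c(t,u))$. In the other direction, upper semicontinuity gives

$$\limsup s_R\big(c_\delta(t_\delta)\big)\le s_R\big(c(t,u)\big)\qquad\text{whenever }\delta\to0,\ t_\delta\to t.$$

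Since $f$ is continuous and the cube is compact, the convergence is uniform. ∎
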